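# THE PRICE OF AN UNKNOWN MODE FOR ORTHOUNIMODAL DENSITIES

Claude

*Autonomous unpublished manuscript*

On the line, not knowing the mode adds only $O(n^{-1/2})$ to the $\mathbb L^1$-risk of the Grenander estimator, whatever the unimodal density. We determine what becomes of this fact in dimension $d\ge2$ for orthounimodal densities, those which decrease away from a mode in each coordinate direction. For such densities on the unit cube with a common bound, the minimax risk has order $n^{-1/(d+2)}$. We construct an estimator whose expected distance to the block version of the Grenander estimator, computed with the true mode, is $O(n^{-1/(d+1)})$ on this class. This is the risk of the same problem in dimension $d-1$, and no estimator achieves a smaller order. The upper bound extends to unbounded and long-tailed densities under a logarithmic moment condition. On the bounded class, the minimax risks with and without knowledge of the mode also differ by $O(n^{-1/(d+1)})$, so that their ratio tends to one. Finally, a mode at which the model is nearly correct can be found at the rate $n^{-1/(d+1)}$, which is optimal up to a factor $(\log n)^2$. Without a common bound on the densities, no rule finds such a mode with uniformly vanishing error.

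*AMS subject classifications.* Primary 62G07; secondary 62C20, 62G05.

*Key words and phrases.* Orthounimodal densities, block estimator, Grenander estimator, unknown mode, minimax risk.

**1. Introduction.** A monotone density on a half-line can be estimated without any smoothing parameter by the method of Grenander (1956). The resulting estimator is minimax up to a constant for the $\mathbb L^1$-loss and adapts to the local behavior of the density [Birgé (1987, 1989)]. It extends at once to unimodal densities when the mode is given. When it is not, the likelihood is unbounded, and early remedies such as that of Wegman (1970) brought back a tuning parameter. Birgé (1997) showed that the mode can be selected from the data so that the resulting Grenander estimator lies within $O(n^{-1/2})$ of the one based on the true mode, for every unimodal density. Reboul (2005) carried the method over to other models on the line. Baraud, Halconruy and Maillard (2022) treat many more shapes on the line, with bounds that hold up to multiplicative constants.

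In several dimensions, the counterpart of a decreasing density is a density on an orthant which decreases in each coordinate. Putting $2^d$ such pieces around a point gives an orthounimodal density [Devroye (1997)]. Likelihood methods under multivariate order restrictions were studied by Sager (1982), Polonik (1998) and Pavlides and Wellner (2012). Biau and Devroye (2003) found the order $[(\log H)^d/n]^{1/(d+2)}$ of the minimax risk for densities on the cube which are bounded by $H$ and have their mode at a known vertex. In regression, the min–max formula for the isotonic estimator has a successful multivariate version, the block estimator of Fokianos, Leucht and Neumann (2020), Deng and Zhang (2020) and Han and Zhang (2020). The directions of monotonicity are taken as known in these analyses. Rates for the mode itself, as in Arias-Castro, Qiao and Zheng (2022) or Paul and Kuchibhotla (2025), require conditions on the shape of the peak.

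Preserving the *rate* when the mode is unknown is easy, by minimum distance selection [Yatracos (1985), Devroye and Lugosi (2001)]. But such selection multiplies the risk by a constant, and for general families this cannot be avoided [Bousquet, Kane and Moran (2019)]. The strength of Birgé's theorem is that the constant equals one. We know of no multivariate result of this kind. The conclusion of the present paper is that the constant can still be taken equal to one, and that the remainder is the cost of estimating a density in dimension $d-1$. The term $n^{-1/2}$ on the line is the first instance of this rule.

The idea is as follows. The marginals confine each coordinate of the mode to an interval, and the product of such an interval with the other axes is a slab. Inside a slab, the density is nearly constant in the corresponding direction, apart from a possible jump at the mode. The problem there is essentially $(d-1)$-dimensional. Outside the slabs all directions of monotonicity are known. The mode then matters only for boxes which reach back to a slab, and such boxes are used only where the density is again nearly constant in one direction.

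The results are the following.

1. For $d\ge2$, a completely data-driven estimator has the risk of the block estimator based on the true mode, plus a term which depends only on the $(d-1)$-dimensional marginals (Theorem 1). No smoothness, boundedness or uniqueness of the mode is assumed. The term is finite under a logarithmic moment condition.
2. On bounded classes over the cube, this term gives the exact order of the distance within which the known-mode estimator can be imitated [Theorem 4(i)].
3. The phenomenon is not tied to one estimator. On these classes, any known-mode procedure can be converted into one which does without the mode, and the two minimax risks are asymptotically equal (Theorem 2). To our knowledge this is new even on the line.
4. The distribution-free character of the one-dimensional theory is lost. The jump across a modal hyperplane can change sign from one line to the next without leaving a trace in the marginal. Because of this, the error with which an acceptable mode can be found on bounded classes has exponent $1/(d+1)$, and it has no uniform rate over all orthounimodal densities (Theorems 3 and 4).

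Some limitations should be kept in mind. The coordinate axes are given. The constants are not evaluated, and our selection rules are much less convenient to compute than the one-dimensional rule. We do not claim that the difference between the two minimax risks is as large as our bound for it. A factor $(\log n)^2$ separates our upper and lower bounds for locating the mode.

**2. Construction of the estimator and bounds for its risk.** We observe $n\ge2$ i.i.d. vectors $X_i$ with distribution $P$, density $f$ and empirical measure $P_n$. Inequalities between vectors are coordinatewise. A box $R$ is a product of intervals, $|R|$ is its volume, and $\pi(x)=\prod_j|x_j|$. The constants $C$ and $c$, and those implied by $\lesssim$, depend on $d$ only. For a random variable $Y$ we write $\|Y\|_2=(\mathbb E[Y^2])^{1/2}$.

DEFINITION 1. A nonnegative function on $\mathbb R^d$ is *orthounimodal with mode* $m$ if, for each $j$ and for fixed values of the other coordinates, it is nondecreasing in $x_j$ on $(-\infty,m_j)$ and nonincreasing on $(m_j,+\infty)$. The set of such densities is $\mathscr U_m$. For $H\ge2$ and $m\in[0,1]^d$, $\mathscr U_m(H)$ consists of those which vanish outside $[0,1]^d$ and are bounded by $H$. We set

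$$\mathscr U(H)=\bigcup_m\mathscr U_m(H),\qquad S=\log H,\qquad \rho_n=\left(\frac{S^{d-1}}n\right)^{1/(d+1)}.$$

DEFINITION 2. The *block estimator with mode* $r$ is given for $x>r$ by

$$\tilde f_n^r(x)=\inf_{r\le u<x}\ \sup_{v\ge x}\ \frac{P_n((u,v])}{|(u,v]|}.\tag{2.1}$$

It is defined by reflection on the other open orthants with vertex $r$, and it is zero on their boundaries.

This function is orthounimodal with mode $r$, and for $d=1$ it is the Grenander estimator. Its integral need not equal one. However, taking $r=0$ and $u=x/2$ gives

$$\tilde f_n^0(x)\le\frac{2^d}n\sum_{i=1}^n\frac{\mathbb 1\{x<2X_i\}}{\pi(X_i)}\qquad\text{for }x>0.\tag{2.2}$$

Hence $\|\tilde f_n^r\|_1\le4^d$ for every $r$.

We measure the size of $f\in\mathscr U_m$ by

$$\Lambda(f)=\left[\int f^{1/4}(x)\,\pi^{-3/4}(x-m)\,dx\right]^{4/3}.\tag{2.3}$$

This is the exponential of the Rényi entropy of order $1/4$ of the vector with coordinates $\log|X_{1j}-m_j|$. It counts the scales over which $f$ is spread. By Hölder's inequality, it is finite whenever these logarithms have a moment of order larger than $3d$, and

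$$\int[f(x)/\pi(x-m)]^{1/2}\,dx\le\Lambda^{1/2}(f).$$

Since $f(x)\pi(x-m)\le1$, we also have $\Lambda(f)\ge1$.

Let $f^{(j)}$ be the marginal obtained by integrating out $x_j$. It is orthounimodal on $\mathbb R^{d-1}$, with the mode inherited from $m$. When $d=1$ we put $\Lambda(f^{(1)})=1$. For $f\in\mathscr U_m(H)$,

$$\Lambda(f)\lesssim S^d\qquad\text{and}\qquad\Lambda(f^{(j)})\lesssim S^{d-1}.\tag{2.4}$$

To see this, apply Hölder's inequality on the part of the cube where $\pi(x-m)\ge H^{-2}$, over which $1/\pi(x-m)$ has integral at most $(4S)^d$. On the rest of the cube, the integrand of (2.3) is at most $\pi^{-7/8}(x-m)$.

The next bound is a density version of known results for block estimators in regression. In view of (2.4), it recovers the rate of Biau and Devroye (2003).

PROPOSITION 1. *For every $f\in\mathscr U_m$, $\ \mathbb E[\|\tilde f_n^m-f\|_1]\lesssim[\Lambda(f)/n]^{1/(d+2)}$.*

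To dispense with $m$, we measure the lack of convexity of a bounded function $F$ to the left of $s$, and its lack of concavity to the right, by

$$\begin{aligned}\kappa^-(F,s)&=\sup_{a\le b\le s}\left[2F\left(\tfrac{a+b}2\right)-F(a)-F(b)\right],\\ \kappa^+(F,s)&=\sup_{s\le a\le b}\left[F(a)+F(b)-2F\left(\tfrac{a+b}2\right)\right].\end{aligned}$$

These are variants of the functions $d^-$ and $d^+$ of Birgé (1997). They are nonnegative and monotone in $s$, and continuous in $s$ when $F$ is a continuous distribution function. They change by at most $4\|F-G\|_\infty$ when $F$ is replaced by $G$.

Let $\delta_n=(n^{-1}\log n)^{1/2}$, let $F_{n,j}$ be the empirical c.d.f. of the $j$th coordinate, and put

$$a_{n,j}(y)=\inf\{s\mid\kappa^+(F_{n,j},s)\le y\delta_n\},\qquad b_{n,j}(y)=\sup\{s\mid\kappa^-(F_{n,j},s)\le y\delta_n\}.$$

Let $h^r$ be the block estimator with mode $r$ built from the first $\lfloor n/2\rfloor$ observations. Let $P_n'$ be the empirical measure of the other observations, and $\mathscr A$ the class of sets $\{h^r>h^s\}$ with $r,s\in\mathbb R^d$.

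DEFINITION 3. Let $W$ be the union of the $d$ slabs $\{a_{n,j}(12)\le x_j\le b_{n,j}(12)\}$.

1. For $x\notin W$, set $\check f_n(x)=\tilde f_n^{\,r(x)}(x)$. Here $r_j(x)=b_{n,j}(4)$ if $x_j>b_{n,j}(12)$, and $r_j(x)=a_{n,j}(4)$ otherwise.
2. On $W$, set $\check f_n=h^{\check r}$, where $\check r$ minimizes within $1/n$ the quantity
$$\sup_{A\in\mathscr A}\left|\int_{A\cap W}h^r-P_n'(A\cap W)\right|.$$
3. Let $\hat r$ minimize $\|\tilde f_n^r-\check f_n\|_1$ within $1/n$.

Our estimator is $\hat f_n=\tilde f_n^{\hat r}$. If $16\delta_n\ge1$, or if $a_{n,j}(4)>b_{n,j}(4)$ for some $j$, we simply take $\hat r=0$.

The map $r\mapsto\tilde f_n^r$ is continuous in $\mathbb L^1$ at every $r$ which shares no coordinate with an observation. The minimizations can therefore be restricted to rational points, and no question of measurability arises.

THEOREM 1. *Let $d\ge2$ and $f\in\mathscr U_m$. Then, for all $n$,*

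$$\mathbb E[\|\hat f_n-\tilde f_n^m\|_1]\le C\eta,\qquad\text{where }\eta=\max_{1\le j\le d}\left[\frac{\Lambda(f^{(j)})}n\right]^{1/(d+1)}.\tag{2.5}$$

COROLLARY 1. *If $d\ge2$ and $f\in\mathscr U_m(H)$, then*

$$\mathbb E[\|\hat f_n-f\|_1]\le\mathbb E[\|\tilde f_n^m-f\|_1]+C\rho_n,$$

*and the first term on the right is at most $C(S^d/n)^{1/(d+2)}$.*

PROOF. Combine Theorem 1, Proposition 1 and (2.4). □

We now turn to the proofs. They rest on a consequence of Theorem 2.14.1 of van der Vaart and Wellner (1996): for any measurable $w$ with $0\le w\le1$,

$$\Big\|\sup_R|(P_n-P)(w\mathbb 1_R)|\Big\|_2\lesssim(Pw/n)^{1/2},\tag{2.6}$$

the supremum being over all boxes.

LEMMA 1. *Let $0\le w\le1$.*

(i) *If $wf\le M$ and $B$ is a box of $\mathbb R^d$, then*

$$\Big\|\sup_{R\supset B}|(P_n-P)(w\mathbb 1_R)|/|R|\Big\|_2\lesssim[M/(n|B|)]^{1/2}.$$

(ii) *If $\int(wf)(t,y)\,dt\le M$ for all $y$ and $B$ is a box of $\mathbb R^{d-1}$, the same bound holds for the supremum of $|(P_n-P)(w\mathbb 1_{I\times R})|/|R|$ over all intervals $I$ and all boxes $R\supset B$.*

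PROOF. Group together the boxes whose $j$th side is between $2^{k_j}$ and $2^{k_j+1}$ times that of $B$, and let $k=\sum_jk_j$. They have volume at least $2^k|B|$ and lie in a fixed box of volume at most $4^d2^k|B|$. Apply (2.6) to the restriction of $w$ to that box, or to the cylinder over it in case (ii). The group contributes at most $C2^{-k/2}[M/(n|B|)]^{1/2}$, and these terms are summable. □

Suppose that $m\le0$, so that $f$ is nonincreasing on the positive orthant, and let $0<u<x<v$. The average of $f$ over a box with lower corner $u$ decreases when the box grows. Apply Lemma 1(i) first with $w=\mathbb 1\{y>u\}$ and then with $w=\mathbb 1_{(0,v]}f(v)/f$. We get nonnegative variables $\nu^+$ and $\nu^-$ such that

$$\tilde f_n^0(x)\le\frac{P((u,x])}{|(u,x]|}+\nu^+,\qquad\|\nu^+\|_2\lesssim\left[\frac{f(u)}{n\pi(x-u)}\right]^{1/2},\tag{2.7}$$

$$\tilde f_n^0(x)\ge f(v)-\nu^-,\qquad\|\nu^-\|_2\lesssim\left[\frac{f(v)}{n\pi(v-x)}\right]^{1/2}.\tag{2.8}$$

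Here $\nu^+=\sup_{y\ge x}|(P_n-P)((u,y])|/|(u,y]|$.

PROOF OF PROPOSITION 1. Take $m=0$ and $\alpha=[\Lambda(f)/n]^{1/(d+2)}$. By (2.2) we may assume that $\alpha\le1/2$. In each orthant, use (2.7) and (2.8) with $u=(1-\alpha)x$ and $v=(1+\alpha)x$. The integral of $f(u)-f(v)$ is at most $C\alpha$. The stochastic terms contribute at most $C[\Lambda(f)/(n\alpha^d)]^{1/2}=C\alpha$. □

The next two lemmas are proved line by line, with the following notation. We still suppose that $m\le0$. We may assume that the number $\eta$ of (2.5) is at most $1/2$, since both lemmas are otherwise trivial. Set $L=4\log(1/\eta)$. Write $x=(t,z)$ with $t>0$ and $z>0$, and put

$$z^\pm=(1\pm\eta)z,\qquad N=n\eta^{d-1}\pi(z),\qquad g=f^{(1)}(z^-),\qquad\gamma=f^{(1)}(z^-)-f^{(1)}(z^+).$$

Since $f^{(1)}$ is nonincreasing, moving the origin from its mode to $0$ can only decrease the integral in (2.3) over the positive orthant. Therefore

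$$\int\left[\gamma+(g/N)^{1/2}\right]dz\lesssim\eta,\qquad L^3\int g^{1/4}N^{-3/4}\,dz\lesssim L^3\eta^{3/2}\lesssim\eta.\tag{2.9}$$

When $d=1$ there is no $z$, and $N=n$, $g=1$ and $\gamma=0$.

For fixed $z$, let

$$\varphi(t)=f(t,z^-),\qquad\Phi(t)=\int_0^t\varphi,\qquad D(t)=2\Phi(t/2)-\Phi(t).$$

The function $D$ is continuous and nondecreasing, with $0\le D\le g$. A concave function which vanishes at both ends of an interval is at most twice its value at the midpoint. Hence

$$0\le\Phi(t)-(t/s)\Phi(s)\le D(s)\qquad\text{for }0\le t\le s.\tag{2.10}$$

Inequality (2.7) with $u=(t/2,z^-)$ reads

$$\tilde f_n^0(t,z)\le\frac2t[\Phi(t)-\Phi(t/2)]+\nu(t)\le\varphi(t/2)+\nu(t),\qquad\|\nu(t)\|_2\lesssim\frac1t\left[\frac{\Phi(t)}N\right]^{1/2}.\tag{2.11}$$

By (2.10), whenever $\eta^4s\le s_0\le s$,

$$\int_{s_0}^s\|\nu(t)\|_2\,dt\lesssim(g/N)^{1/2}+L[D(s)/N]^{1/2}.\tag{2.12}$$

Finally, let $F_j$ be the c.d.f. of the $j$th coordinate. Integration of (2.2) gives, for $s>0$,

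$$\mathbb E\left[\int_{\{x>0,\ t<\eta^2s\}}\tilde f_n^0\right]\le4^d\left[F_1(\eta s)-F_1(0)+\eta\right].\tag{2.13}$$

The first lemma says that the estimator attains the $(d-1)$-dimensional rate on a slab where one marginal is nearly flat.

LEMMA 2. *Let $m=0$, $b>0$ and $\kappa=2F_1(b/2)-F_1(0)-F_1(b)$. Then*

$$\mathbb E\left[\int_{\{0<x_1<b\}}|\tilde f_n^0-f|\right]\lesssim\eta+\kappa.$$

PROOF. By reflection it suffices to consider the positive orthant. All lines parallel to the first axis contribute to $\kappa$ with the same sign, so that $\int D(b)\,dz\lesssim\kappa$.

Use (2.11), and (2.8) with $v=((t+b)/2,z^+)$. On a given line the two bias terms add up to

$$\int_0^b[\varphi(t/2)-f(v)]\,dt\le2D(b)+2\gamma.$$

Since $f(v)\le2g/b$, we have $\int_0^b\|\nu^-\|_2\,dt\lesssim(g/N)^{1/2}$. The integral of $\|\nu(t)\|_2$ over $[\eta^2b,b]$ is bounded by (2.12). For the last term there, Young's inequality gives

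$$L[D(b)/N]^{1/2}\le D^{1/3}(b)\,Lg^{1/6}N^{-1/2}\le D(b)+L^{3/2}g^{1/4}N^{-3/4}.$$

By (2.9), these terms have a total integral at most $C(\eta+\kappa)$.

It remains to bound $(\tilde f_n^0-f)_+$ for $t<\eta^2b$. This follows from (2.13), because $F_1(\eta b)-F_1(0)\le\eta+\kappa$ by the argument which gave (2.10). □

The second lemma takes the place of Lemma 1 of Birgé (1997). It bounds the effect of moving the vertex of an orthant outward, by any amount.

LEMMA 3. *If $m\le0$, then $\tilde f_n^m\le\tilde f_n^0$ on $\{x>0\}$ and*

$$\mathbb E\left[\int_{\{x>0\}}(\tilde f_n^0-\tilde f_n^m)\right]\lesssim\eta.$$

PROOF. The first assertion is clear from (2.1). Let $\psi_j(x)$ be defined like $\tilde f_n^m(x)$, with the additional restriction $u_j<0$.

Take $u$ with $m\le u<x$. Replace by $0$ every negative coordinate $u_j$ for which $x_j\ge|m_j|/\eta^2$. This shrinks each box $(u,v]$ and divides its volume by at most $(1+\eta^2)^d$. The new corner is either nonnegative, or it has a negative coordinate $j$ with $x_j<|m_j|/\eta^2$. Therefore

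$$\tilde f_n^0-\tilde f_n^m\le d\eta^2\tilde f_n^0+\sum_{j=1}^d(\tilde f_n^0-\psi_j)_+\mathbb 1\{x_j<|m_j|/\eta^2\}.$$

The first term has integral at most $C\eta^2$. By symmetry we need only treat $j=1$, with $m_1<0$. Put $s_0=\eta^2|m_1|$ and $s_1=|m_1|/\eta^2$. The first marginal density is at most $1/|m_1|$ on $(0,+\infty)$. By (2.13), the region $t<s_0$ therefore contributes at most $C\eta$.

Fix $z$ and apply Lemma 1(ii) twice. The first time, take $B=(z^-,z]$ and $w(t,y)=\mathbb 1\{y>z^-\}$. The second time, take $B=(z,z^+]$ and

$$w(t,y)=\frac{f(t,z^+)}{f(t,y)}\,\mathbb 1\{(m_2,\dots,m_d)<y\le z^+\},$$

with $0/0=0$. Call the resulting suprema $\zeta^+$ and $\zeta^-$, and let $\varepsilon=\gamma+\zeta^++\zeta^-$. Then $\int\|\varepsilon\|_2\,dz\lesssim\eta$ by (2.9), and $\nu(t)\le2\varepsilon/t$ for all $t$.

In the definition of $\psi_1(t,z)$, choose $v=(s,z^+)$ with $s\ge t$. Since $m_1\le u_1<0$, the average of $f(\cdot,z^+)$ over $[u_1,s]$ is at least its average over $[0,s]$. It follows that

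$$\psi_1(t,z)\ge[\Phi(s)-\varepsilon]/s\qquad\text{for all }s\ge t.\tag{2.14}$$

Taking $s=t$ and using the first bound in (2.11), we find that

$$\tilde f_n^0(t,z)-\psi_1(t,z)\le[3\varepsilon-D(t)]/t.$$

The positive part of this difference thus vanishes on $(\tau,s_1]$, where

$$\tau=\sup\{t\le s_1\mid D(t)\le3\varepsilon\}.$$

If $\tau\le s_0$, the line contributes nothing. Otherwise we use (2.14) with $s=\tau$, the second bound in (2.11), and (2.10):

$$\int_{s_0}^{\tau}(\tilde f_n^0-\psi_1)_+\,dt\le\varepsilon+2\int_0^\tau\left[\varphi-\frac{\Phi(\tau)}\tau\right]_+dt+\int_{s_0}^\tau\nu\,dt\le7\varepsilon+\int_{s_0}^\tau\nu\,dt.$$

The endpoint $\tau$ is random. We compare it with the deterministic point

$$\tau_0=\sup\{t\le s_1\mid D(t)\le g/L^2\},$$

where we may assume that $g>0$. By (2.12), the part of the last integral below $\tau_0$ has expectation at most $C(g/N)^{1/2}$. The remaining part occurs only when $3\varepsilon\ge g/L^2$. The square root of the probability of this event is at most

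$$\min\{1,3L^2\|\varepsilon\|_2/g\}\le(3L^2\|\varepsilon\|_2/g)^{1/3}.$$

By (2.11) and the Cauchy–Schwarz and Young inequalities, the expectation of that part is at most

$$CL(g/N)^{1/2}(L^2\|\varepsilon\|_2/g)^{1/3}\lesssim\|\varepsilon\|_2+L^{5/2}g^{1/4}N^{-3/4}.$$

We conclude by integrating in $z$ and using (2.9). □

On the slabs we can afford to lose a constant factor, so the usual minimum distance argument is enough.

LEMMA 4. *There is a variable $Z\ge0$ with $\mathbb E[Z]\lesssim\delta_n$ such that the following holds. For any union $W$ of $d$ coordinate slabs, possibly depending on the data, the choice made in step 2 of Definition 3 satisfies*

$$\int_W|h^{\check r}-f|\le5\int_W|h^m-f|+Z.$$

PROOF. Let $Y$ be the supremum of $|(P_n'-P)(A\cap W)|$ over $A\in\mathscr A$ and all such $W$. Both $\{h^{\check r}>h^m\}$ and $\{h^m>h^{\check r}\}$ belong to $\mathscr A$. Hence

$$\int_W|h^{\check r}-h^m|\le2\sup_{A\in\mathscr A}\left|\int_{A\cap W}(h^{\check r}-h^m)\right|\le4\int_W|h^m-f|+4Y+\frac2n.$$

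Condition on the first half of the sample. In (2.1) one can restrict $u_j$ to $r_j$ and the observed coordinates, and $v_j$ to $x_j$ and the observed coordinates. For a given $x$, whether $h^r(x)>h^s(x)$ is therefore decided by the signs of at most $n^C$ polynomials of degree at most $d$ in $(r,s)\in\mathbb R^{2d}$.

When the degree and the number of variables are fixed, the number of sign patterns is polynomial in the number of polynomials [Warren (1968)]. The sets $A\cap W$ thus have at most $n^C$ traces on $n$ points. The Vapnik–Chervonenkis inequality gives $\mathbb E[Y]\lesssim\delta_n$. □

PROOF OF THEOREM 1. By (2.2) we may assume that $16\delta_n<1$. We may also work on the event where $\|F_{n,j}-F_j\|_\infty\le\delta_n$ for all $j$, since its complement has probability at most $2d/n^2$ [Massart (1990)].

Define $a_j(y)$ and $b_j(y)$ as before, with $F_j$ in place of $F_{n,j}$. The function $F_j$ is convex to the left of $m_j$, and $\kappa^-(F_j,s)\to1$ when $s\to+\infty$. Hence

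$$m_j\le b_{n,j}(4)\le b_j(8)\le b_{n,j}(12)\le b_j(16)<+\infty,\tag{2.15}$$

and the reverse inequalities hold for the $a$'s.

It follows that $W$ is covered by $2d$ deterministic half-slabs. Lemma 2 applies to each of them with $\kappa\le16\delta_n$, for $\tilde f_n^m$ as well as for $h^m$. Together with Lemma 4, this bounds the contribution of $W$ to $\mathbb E[\|\check f_n-\tilde f_n^m\|_1]$ by $C(\eta+\delta_n)$.

A point $x\notin W$ lies beyond one of the $2^d$ deterministic corners $s$ with $s_j\in\{a_j(8),b_j(8)\}$. By (2.15), $r(x)$ lies between $m$ and $s$, so that

$$\tilde f_n^m(x)\le\check f_n(x)\le\tilde f_n^s(x).$$

After a translation and reflections, Lemma 3 bounds the contribution of the complement of $W$ by $C\eta$.

Finally, $\|\hat f_n-\tilde f_n^m\|_1\le2\|\check f_n-\tilde f_n^m\|_1+1/n$ by step 3, and $\delta_n\lesssim n^{-1/3}\le\eta$ because $d\ge2$. □

**3. Minimax risks with and without the mode.** The block estimator, like the Grenander estimator, is only known to be minimax up to a constant. Theorem 1 therefore leaves open the possibility that some better estimator makes essential use of the mode. We now exclude this. Let $R_n$ be the minimax $\mathbb L^1$-risk over $\mathscr U(H)$. Let $R_n^*$ be the supremum over $m$ of the minimax risks over $\mathscr U_m(H)$, which is the minimax risk of a statistician who is told the mode.

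THEOREM 2. *If $d\ge2$, then for all $n$ and all $H\ge2$,*

$$R_n^*\le R_n\le R_n^*+C\rho_n.$$

*For every $d\ge1$ and every fixed $H\ge2$, $R_n/R_n^*\to1$ when $n\to+\infty$.*

An arbitrary estimator may be very sensitive to errors in its model, so we cannot just give it an approximate mode. Instead we cut the slabs out and produce an exact sample from a member of the class whose mode is known.

PROOF. The first inequality is obvious. For the rest we may assume that $q=4n^{-1/4}\le1/2$. Let $n_1=\lceil n^{3/4}\rceil$, with $n$ large enough that $16\delta_{n_1}<1$.

From the first $n_1$ observations compute the intervals $[a_{n_1,j}(4),b_{n_1,j}(4)]\cap[0,1]$. Enlarge them to intervals $I_j$ with endpoints in a fixed finite grid of mesh at most $1/(nH)$. Let $W$ be the union of the slabs $\{x_j\in I_j\}$.

The enlargement changes $\kappa^\pm(F_j,\cdot)$ by at most $4/n$. As in (2.15), except on an event of probability $2d/n_1^2$, each $I_j$ contains $m_j$ and $W$ is covered by deterministic half-slabs with $\kappa\le12\delta_{n_1}$. By Lemmas 2 and 4, $f$ can be estimated on $W$ with risk at most $C(\rho_n+\delta_{n_1})$.

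Now condition on the first $n_1$ observations and suppose that $m_j\in I_j$ for all $j$. Let $\lambda$ be the volume of $V=[0,1]^d\setminus W$. If $\lambda=0$ nothing remains to be done. Otherwise, close the gap $I_j$ in each coordinate and stretch what is left onto $[0,1]$. This defines a map $T$ from $V$ onto the cube, up to null sets, with Jacobian $1/\lambda$. The gaps become the coordinates of a known point $r$.

Generate $n$ artificial observations independently, as follows. With probability $1-q$, take an unused observation $X$, and return $T(X)$ if $X\in V$. In all other cases return a uniform point of the cube. The supply of observations runs out with probability at most $\exp(-cn^{3/4})$. Apart from this event, we obtain a sample from the density

$$f^*=(1-q)\lambda\,f\circ T^{-1}+p,\qquad\text{where }p=q+(1-q)P(W).$$

It is orthounimodal with mode $r$. Since $P(W)\le H(1-\lambda)$, it is bounded by $(1-q)H+q\le H$. Therefore $f^*\in\mathscr U_r(H)$.

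Apply to the artificial sample an estimator $\hat f^*$ whose risk over $\mathscr U_r(H)$ is at most $R_n^*+1/n$. We may suppose that $\|\hat f^*\|_1\le2$, since otherwise the zero function does better. Let $\hat p$ be the proportion of uniform points that were returned, and estimate $f$ on $V$ by

$$\frac{\hat f^*\circ T-\hat p}{(1-q)\lambda}.$$

By a change of variables, its risk is at most $(R_n^*+n^{-1}+n^{-1/2})/(1-q)$. Whenever the construction is not defined we use the zero function, so the loss is bounded on the exceptional events. Altogether,

$$R_n\le R_n^*+C\left[n^{-1/4}R_n^*+\rho_n+n^{-3/8}(\log n)^{1/2}\right].\tag{3.1}$$

For $d\ge2$ we may assume that $\rho_n\le1$. The last term in the bracket is at most $C\rho_n$. The same is true of the first when $d\ge3$, because $R_n^*\le1$. When $d=2$, Proposition 1 gives $n^{-1/4}R_n^*\lesssim(S/n)^{1/2}\le\rho_n$. This proves the first assertion.

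For fixed $H$, $R_n^*$ is at least of order $n^{-1/(d+2)}$ [Birgé (1987), Biau and Devroye (2003)]. This also follows from Assouad's lemma applied to the perturbed staircases of Section 5, taken in $d$ variables. The bracket in (3.1) is of smaller order for every $d\ge1$, which proves the second assertion. □

**4. Locating the mode.** Without assumptions on the peak, the Euclidean distance to a mode cannot be controlled. What matters to someone who will use $r$ as if it were the mode is the resulting error in the model,

$$\ell(f,r)=\inf_{f'\in\mathscr U_r}\|f-f'\|_1.$$

On the line, the rule of Birgé (1997) makes this quantity $O(n^{-1/2})$ for every unimodal $f$. We extend that rule by applying it in many cylinders at once.

A *$k$-grid* is a product of partitions of the axes into $k$ intervals each. Let $e_k(f)$ be the $\mathbb L^1$-distance from $f$ to the set of functions which are constant on the cells of some $k$-grid.

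For a cell $Q$ of a $k$-grid of $\mathbb R^{d-1}$, let $F_{n,Q}(t)$ be the proportion of observations whose $j$th coordinate is at most $t$ and whose other coordinates fall in $Q$. Let $F_Q(t)$ be its expectation, and put $\kappa=\max(\kappa^-,\kappa^+)$. We define $\bar r_j$ as a minimizer, within $1/n$, of

$$\Delta_j(s)=\sup_{k\ge1}\ \sup_{k\text{-grids}}\left[\sum_Q\kappa(F_{n,Q},s)-4C_0\left(\frac{k^{d-1}}n\right)^{1/2}\right],$$

where $C_0$ is a constant depending only on $d$, chosen in the proof below.

THEOREM 3. *If $d\ge2$ and $f$ is orthounimodal, then*

$$\mathbb E[\ell(f,\bar r)]\lesssim\inf_{k\ge1}\left[e_k(f)+\left(\frac{k^{d-1}}n\right)^{1/2}\right].$$

*In particular, $\mathbb E[\ell(f,\bar r)]\lesssim\rho_n$ when $f\in\mathscr U(H)$.*

PROOF. Let $\varphi\ge0$ be integrable on the line, with primitive $\Phi$. Let $\Pi_s\varphi$ be the derivative of the convex minorant of $\Phi$ to the left of $s$, and of its concave majorant to the right. The operator $\Pi_s$ preserves integrals and, by the min–max formula, pointwise order. It is therefore a contraction for the $\mathbb L^1$-distance. If $\varphi$ is unimodal, then

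$$\|\Pi_s\varphi-\varphi\|_1\le2\kappa(\Phi,s).\tag{4.1}$$

This is essentially Lemma 1 of Birgé (1997), and we recall the reason. When $s$ exceeds the mode, $\Phi$ is only modified on an interval ending at $s$, where it is replaced by its chord. The difference first increases and then decreases, so the left-hand side of (4.1) is twice its maximum. Take the largest subinterval centered at the point of maximum. Its two endpoints show that this maximum is at most $\kappa^-(\Phi,s)$.

Apply $\Pi_{r_1},\dots,\Pi_{r_d}$ to $f$ successively, along the lines parallel to each axis. Chernozhukov, Fernández-Val and Galichon (2009) use such successive operations for monotone functions. Since order is preserved, each step keeps the monotonicity created by the earlier ones, and the result belongs to $\mathscr U_r$. Let $\Phi_{j,z}$ be the primitive of $f$ along the line with direction $j$ and other coordinates $z$. By contraction and (4.1),

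$$\ell(f,r)\le2\sum_{j=1}^d\int\kappa(\Phi_{j,z},r_j)\,dz.\tag{4.2}$$

Let $f'$ be integrable and constant on the cells of a $k$-grid. Replace $f$ by $f'$ in (4.2), integrate over each cell $Q$, and return to $f$. We get

$$\int\kappa(\Phi_{j,z},s)\,dz\le\sum_Q\kappa(F_Q,s)+8\|f-f'\|_1.\tag{4.3}$$

Put $K=k^{d-1}$, and let $Y_k$ be the supremum of $\sum_Q\|F_{n,Q}-F_Q\|_\infty$ over all $k$-grids. It is at most twice the supremum of $|P_n-P|$ over the sets $\bigcup_Q(-\infty,t_Q]\times Q$. These sets have at most

$$\binom{M+k}{k}^{d-1}(1+M/K)^K$$

traces on $M$ points. Their Vapnik–Chervonenkis dimension is thus at most $CK$, and $\mathbb E[Y_k]\le(C_0-1)(K/n)^{1/2}$ for a suitable $C_0$. One observation changes $Y_k$ by at most $2/n$, so that

$$\mathbb P[Y_k>C_0(K/n)^{1/2}+y]\le\exp[-(K+ny^2)/2]\qquad\text{for }y\ge0.$$

Summing over $k$, we see that $Y=\sup_k[Y_k-C_0(k^{d-1}/n)^{1/2}]_+$ has expectation at most $Cn^{-1/2}$.

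Every $F_Q$ is convex to the left of $m_j$ and concave to the right. Hence $\Delta_j(m_j)\le4Y$, and for every $k$-grid,

$$\sum_Q\kappa(F_Q,\bar r_j)\le8Y+8C_0(K/n)^{1/2}+1/n.$$

Together with (4.2) and (4.3), this proves the first assertion.

For $f\in\mathscr U_m(H)$ and $\alpha\le1$, use the geometric grid of Birgé (1987), with endpoints $m_j\pm[(1+\alpha)^l-1]/H$ for $l\ge0$. It covers the cube with $k\lesssim S/\alpha$ intervals per axis. The marginals are bounded by $H$, and a summation by parts shows that averaging $f$ over these intervals along one axis changes it by at most $4\alpha$ in $\mathbb L^1$. Averaging is a contraction, so $e_k(f)\le4d\alpha$. It remains to take $\alpha=\rho_n\wedge1$. □

**5. Lower bounds.** The orders obtained in Theorems 1 and 3 are not artifacts of our methods.

THEOREM 4. *Let $d\ge2$. There is a constant $c>0$, depending only on $d$, with the following properties.*

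(i) *If $H\ge2$ and $\rho_n\le c$, every estimator $T_n$ of the density satisfies*

$$\sup_m\ \sup_{f\in\mathscr U_m(H)}\mathbb E[\|T_n-\tilde f_n^m\|_1]\ge c\rho_n.$$

(ii) *If $H\ge2$ and $\rho_n\le1$, every estimator $r_n$ of the mode satisfies*

$$\sup_{f\in\mathscr U(H)}\mathbb E[\ell(f,r_n)]\ge c\rho_n/(\log n)^2.$$

(iii) *For every $n$ and every $r_n$, there is a bounded orthounimodal density on $[0,1]^d$ for which $\mathbb E[\ell(f,r_n)]\ge c$.*

The proofs use the staircase densities of Birgé (1987) and Biau and Devroye (2003). Let $0<\alpha\le1$. Cut $[0,1]$ into $k$ consecutive intervals whose lengths increase in the ratio $1+\alpha$, and spread mass $1/k$ uniformly on each. Let $g_0$ be the product of $d-1$ such densities. It has $K=k^{d-1}$ cells of equal mass. It remains nonincreasing in each coordinate when its values on the cells are multiplied by arbitrary factors in $[1-\alpha/3,1+\alpha/3]$.

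For (i) and (ii) we take $k=\lfloor S/(2d\alpha)\rfloor$, with $\alpha$ below a small constant. Then $g_0\le H^{1/2}$, all the densities used below are bounded by $H$, and $K$ is of order $(S/\alpha)^{d-1}$. In particular,

$$n\alpha^2/K\lesssim(\alpha/\rho_n)^{d+1}.\tag{5.1}$$

PROOF OF (i). We show that an estimator which is close to all the block estimators forces one of them to have a small variability. A change of measure, in the spirit of Derumigny and Schmidt-Hieber (2023), then gives a contradiction with Lemma 2.

Take $\alpha=A\rho_n$, where the constant $A$ will be chosen later. Form $\lfloor K/2\rfloor$ disjoint pairs of cells $(Q_i,Q_i')$. For a vector of signs $\omega$, multiply $g_0$ by $1+\omega_i\alpha/3$ on $Q_i$ and by $1-\omega_i\alpha/3$ on $Q_i'$. Call the result $g_\omega$, and let $f_\omega(t,z)=g_\omega(z)$ for $0\le t\le1$.

Every point $(s,0,\dots,0)$ with $0\le s\le1$ is a mode of $f_\omega$. Write $\tilde f^s$ for the corresponding block estimator, and let $e$ be the supremum in (i).

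On $0<t<1$, $\tilde f^0$ is nonincreasing in $t$ and $\tilde f^1$ is nondecreasing. The function $\inf_t\max(\tilde f^0,\tilde f^1)$, which depends on $z$ only, therefore lies between them. On the cube, $\tilde f^{1/2}$ is thus within expected distance $4e$ of a function of $z$. Let $U_i$ and $V_i$ be the integrals of $\tilde f^{1/2}$ over $(0,1/2)\times Q_i$ and $(1/2,1)\times Q_i$. Then

$$\sum_i\mathbb E_\omega[|U_i-V_i|]\le4e.$$

Put $\theta_i(\omega)=(1+\omega_i\alpha/3)/(2K)$. Lemma 2 with $\kappa=0$ gives

$$\sum_i\mathbb E_\omega[|U_i-\theta_i(\omega)|]\le C_1\rho_n,$$

where $C_1$ does not depend on $A$.

Condition on the first coordinates of all the observations. They are independent of the other coordinates, and their law does not depend on $\omega$. Given them, $U_i$ and $V_i$ are independent, since they use disjoint sets of observations. A conditional median $M_i(\omega)$ of $U_i$ therefore satisfies

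$$\sum_i\mathbb E_\omega[|U_i-M_i(\omega)|]\le4e,\qquad\sum_i\mathbb E_\omega[|M_i(\omega)-\theta_i(\omega)|]\le2C_1\rho_n.$$

Let $\omega'$ differ from $\omega$ in coordinate $i$ only. The squared Hellinger distance between $g_\omega$ and $g_{\omega'}$ is at most $C\alpha^2/K$. By (5.1), the minimum of the two conditional joint densities has integral at least some $c_A>0$. Hence

$$\mathbb E_\omega[|U_i-M_i(\omega)|]+\mathbb E_{\omega'}[|U_i-M_i(\omega')|]\ge c_A\,\mathbb E[|M_i(\omega)-M_i(\omega')|].$$

Also $|\theta_i(\omega)-\theta_i(\omega')|=\alpha/(3K)$. Summing over $i$ and averaging over $\omega$, we obtain

$$8e\ge c_A(\alpha/9-4C_1\rho_n).$$

We take $A=72C_1$. The requirement that $\alpha$ be small is met when $\rho_n\le c$. □

PROOF OF (ii) AND (iii). We reduce the problem to testing the sign of many small jumps, and use priors with matching moments. This method goes back to Lepski, Nemirovski and Spokoiny (1999). See Juditsky and Nemirovski (2002) for tests of positivity and Wu and Yang (2016) for the Poisson case.

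Fix an integer $J\ge2$. Let $y_0,\dots,y_J$ be the points of $[-1,0]$ at which the Chebyshev polynomial $y\mapsto T_J(1+2y)$ equals $\pm1$. Let $p_0,\dots,p_J$ be the associated Lagrange polynomials, and $y^*=J^{-2}$. The signed measure with mass $1$ at $y^*$ and mass $-p_i(y^*)$ at each $y_i$ annihilates all polynomials of degree at most $J$. Since the signs of the $p_i(y^*)$ alternate,

$$\sum_i|p_i(y^*)|=T_J(1+2J^{-2})\le\cosh2<4.$$

Its normalized positive and negative parts are thus probabilities $\mu_1$ and $\mu_0$ on $[-1,1]$ with the same first $J$ moments. Moreover $\mu_0$ is supported by $[-1,0]$, and $\mu_1(\{y^*\})\ge2/5$.

Divide the range of $t$ into three equal parts. Define a function on the cube by

$$\begin{cases}g_0(z)(1+\alpha\xi_Q/3),&\text{for }t<1/3,\\ g_0(z),&\text{for }1/3\le t\le2/3,\\ g_0(z)(1+\alpha\xi_Q'/3),&\text{for }t>2/3,\end{cases}$$

where $Q$ is the cell containing $z$. Its integral lies between $2/3$ and $4/3$. Let $f$ be its normalized version.

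Under the first prior all the coefficients are independent, the $\xi_Q$ with law $\mu_1$ and the $\xi_Q'$ with law $\mu_0$. Then $f$ is orthounimodal with mode $(1/3,0,\dots,0)$. Under the second prior the two laws are exchanged, and the mode is $(2/3,0,\dots,0)$.

If $r_1\ge1/2$, every member of $\mathscr U_r$ is nondecreasing in $t$ on $(0,1/2)$. On a line where $f$ jumps downward at $t=1/3$, it misses $f$ by at least one sixth of the jump. Under the first prior, when $K$ exceeds an absolute constant, at least $K/5$ of the $\xi_Q$ equal $y^*$ with probability $0.9$ or more. In that case

$$\ell(f,r)\ge c\alpha/J^2\qquad\text{whenever }r_1\ge1/2.\tag{5.2}$$

The symmetric statement holds under the second prior when $r_1\le1/2$.

Give the statistician a Poisson process whose intensity is $24n$ times the unnormalized function. It contains a sample of size $n$ from $f$ with probability at least $0.9$. The counts in the $2K$ outer cells are sufficient. They are independent Poisson variables with means $\lambda(1+\theta)$, where $\lambda=8n/K$ and $\theta$ is the corresponding $\alpha\xi_Q/3$ or $\alpha\xi_Q'/3$.

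Under the Poisson law with mean $\lambda$, the likelihood ratios for $\theta$ and $\theta'$ have inner product $\exp(\lambda\theta\theta')$. We expand the exponential and use the matching moments. If $\lambda\alpha^2\le1/4$, the total variation distance between the two mixtures in one cell is at most

$$\left[\sum_{l>J}\frac{(\lambda\alpha^2)^l}{l!}\right]^{1/2}\le(\lambda\alpha^2)^{(J+1)/2}.$$

The two mixtures for the whole process are therefore within $2K(\lambda\alpha^2)^{(J+1)/2}$ of each other.

Suppose that this bound is at most $0.1$. The two error probabilities of the test which compares the first coordinate of $r_n$ with $1/2$ then add up to at least $0.9$. Removing the four exceptional events, of probability at most $0.1$ each, we deduce from (5.2) that the maximal risk is at least $c\alpha/J^2$.

For (ii), take $\alpha=c_1\rho_n$ with $c_1$ a small constant. Then $K$ is large, $K\lesssim n$, and $\lambda\alpha^2\le1/4$ by (5.1). The choice $J=\lceil\log_2(10K)\rceil\lesssim\log n$ gives the result.

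For (iii), take $\alpha=1$ and $J=2$, and choose $k$ so large that $2K(8n/K)^{3/2}\le0.1$. □

## REFERENCES

ARIAS-CASTRO, E., QIAO, W. and ZHENG, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Stat.* **16** 2774–2795.

BARAUD, Y., HALCONRUY, H. and MAILLARD, G. (2022). Robust density estimation with the $\mathbb L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint. arXiv:2205.10524.

BIAU, G. and DEVROYE, L. (2003). On the risk of estimates for block decreasing densities. *J. Multivariate Anal.* **86** 143–165.

BIRGÉ, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.* **15** 995–1012.

BIRGÉ, L. (1989). The Grenander estimator: a nonasymptotic approach. *Ann. Statist.* **17** 1532–1549.

BIRGÉ, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.* **25** 970–981.

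BOUSQUET, O., KANE, D. and MORAN, S. (2019). The optimal approximation factor in density estimation. In *Proceedings of the 32nd Conference on Learning Theory*.

CHERNOZHUKOV, V., FERNÁNDEZ-VAL, I. and GALICHON, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* **96** 559–575.

DENG, H. and ZHANG, C.-H. (2020). Isotonic regression in multi-dimensional spaces and graphs. *Ann. Statist.* **48** 3672–3698.

DERUMIGNY, A. and SCHMIDT-HIEBER, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51** 1510–1533.

DEVROYE, L. (1997). Random variate generation for multivariate unimodal densities. *ACM Trans. Model. Comput. Simul.* **7** 447–477.

DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

FOKIANOS, K., LEUCHT, A. and NEUMANN, M. H. (2020). On integrated $L^1$ convergence rate of an isotonic regression estimator for multivariate observations. *IEEE Trans. Inform. Theory* **66** 6389–6402.

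GRENANDER, U. (1956). On the theory of mortality measurement. II. *Skand. Aktuarietidskr.* **39** 125–153.

HAN, Q. and ZHANG, C.-H. (2020). Limit distribution theory for block estimators in multiple isotonic regression. *Ann. Statist.* **48** 3251–3282.

JUDITSKY, A. and NEMIROVSKI, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.* **30** 498–527.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

PAUL, M. and KUCHIBHOTLA, A. K. (2025). Finite sample valid confidence sets of mode. arXiv:2503.23711.

PAVLIDES, M. G. and WELLNER, J. A. (2012). Nonparametric estimation of multivariate scale mixtures of uniform densities. *J. Multivariate Anal.* **107** 71–89.

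POLONIK, W. (1998). The silhouette, concentration functions and ML-density estimation under order restrictions. *Ann. Statist.* **26** 1857–1877.

REBOUL, L. (2005). Estimation of a function under shape restrictions. Applications to reliability. *Ann. Statist.* **33** 1330–1356.

SAGER, T. W. (1982). Nonparametric maximum likelihood estimation of spatial patterns. *Ann. Statist.* **10** 1125–1136.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

WARREN, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.

WEGMAN, E. J. (1970). Maximum likelihood estimation of a unimodal density function. *Ann. Math. Statist.* **41** 457–471.

WU, Y. and YANG, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62** 3702–3720.

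YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
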